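# A Short Geometric Proof for Scale-Invariant Sparse PCA on Meta-elliptical Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the error bound of Han and Liu (2014) for sparse principal component analysis (PCA) based on Kendall's tau. The proof rests on one observation: when the latent data points are listed by increasing radius, the intersecting chords theorem makes the centered count of discordant pairs a martingale. Technically, this one step replaces the Gaussian arcsine formula, its extension to elliptical laws, and the concentration theory of U-statistics. Quantitatively, it gives the full theorem with a smaller constant.

**Keywords**

Sparse principal component analysis; Meta-elliptical distribution; Kendall's tau; Intersecting chords

## 1 Introduction

Sparse PCA estimates a sparse leading eigenvector from $n$ observations whose dimension $d$ may far exceed $n$. Han and Liu (2014) studied a rank-based version for data that become elliptical after unknown increasing transformations of the coordinates. Their main result, Theorem 4.2, bounds the error of the $k$-sparse estimator by a multiple of $k\sqrt{\log d/n}$. It needs no moments and no density, and it allows a singular scatter matrix.

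The probabilistic part of their proof is imported from three sources: (i) the arcsine formula for Kendall's tau under the Gaussian law (Kruskal, 1958); (ii) the invariance of Kendall's tau across elliptical laws with a common scatter matrix (Lindskog et al., 2003); (iii) the exponential inequality for U-statistics (Hoeffding, 1963). The first two identify the mean of the statistic, and the third handles the dependence among its summands. A deterministic argument in the manner of Vu and Lei (2012) then passes from the matrix to the eigenvector.

In this article we show that one fact of plane geometry settles both the mean and the dependence. Two chords that cross at an angle $\alpha$ intercept arcs of total measure $2\alpha$, wherever they cross. Hence a uniform point on a circle has the same chance of being discordant with every point that the circle encloses. If the sample is revealed from the inside out, the expected number of discordant pairs added at each step is therefore known exactly and does not depend on the past.

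Section 2 recalls the distribution family, and Section 3 the estimator. Section 4 states the results, and Section 5 compares the argument with earlier ones. The appendix contains the whole proof, which invokes no result from the references.

## 2 Elliptical and Meta-elliptical Distributions

We write $\|v\|_2$ for the Euclidean norm, $\|v\|_0$ for the number of nonzero entries, and $\mathbb S^{d-1}$ for the unit sphere of $\mathbb R^d$. For unit vectors $u,v$, put $|\sin\angle(u,v)|:=\sqrt{1-(u^Tv)^2}$.

**Definition 2.1** (Elliptical distribution). A centered elliptical vector with scatter matrix $\Sigma$ is one distributed as $\xi\mathbf AU$. Here $\mathbf A\in\mathbb R^{d\times q}$ satisfies $\mathbf A\mathbf A^T=\Sigma$, the vector $U$ is uniform on $\mathbb S^{q-1}$, and $\xi\ge0$ is independent of $U$.

**Definition 2.2** (Meta-elliptical distribution; Fang et al., 2002; Han and Liu, 2014). Let $\Sigma^0$ be positive semidefinite with unit diagonal, and let $f_1,\dots,f_d$ be strictly increasing. We write $X\sim ME_d(\Sigma^0,\xi;f_1,\dots,f_d)$ when $X$ has continuous marginal distribution functions and $(f_1(X_1),\dots,f_d(X_d))^T$ is distributed as in Definition 2.1 with $\Sigma=\Sigma^0$.

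## 3 Methodology

### 3.1 Statistical Model

Throughout, $n,d\ge2$, and $x_1,\dots,x_n$ are independent copies of $X\sim ME_d(\Sigma^0,\xi;f_1,\dots,f_d)$. The two largest eigenvalues of $\Sigma^0$ are $\lambda_1\ge\lambda_2$. The target is a unit eigenvector $\theta_1$ belonging to $\lambda_1$, and $s:=\|\theta_1\|_0$.

### 3.2 Method

Put $M:=n(n-1)/2$. The sample Kendall's tau and its sine transform are

$$
\hat\tau_{jl}:=\frac1M\sum_{i'<i}\operatorname{sign}(x_{ij}-x_{i'j})\operatorname{sign}(x_{il}-x_{i'l}),
\qquad
\hat{\mathbf R}_{jl}:=\sin\Big(\frac\pi2\hat\tau_{jl}\Big).
$$

A pair of observations is *discordant* for the coordinates $j,l$ if its summand equals $-1$. The estimator of Han and Liu is any maximizer

$$
\hat\theta^*_{1,k}\in\arg\max\big\{v^T\hat{\mathbf R}v:\ v\in\mathbb S^{d-1},\ \|v\|_0\le k\big\}. \tag{3.1}
$$

## 4 Theoretical Properties

### 4.1 Latent Generalized Correlation Matrix Estimation

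We begin with the classical theorem on the angle between two chords, phrased as a probability.

**Lemma 4.1** (Intersecting chords). *Let $a,b\in\mathbb R^2$ be unit vectors at an angle $\alpha\in(0,\pi)$, and let $w$ be uniform on a circle. For every point $y$ inside or on that circle,*

$$
\mathbb P\big(a^T(w-y)\text{ and }b^T(w-y)\text{ have opposite signs}\big)=\alpha/\pi .
$$

*Proof.* See Appendix A.1.

The right-hand side does not depend on $y$. This leads directly to an entrywise bound.

**Theorem 4.2.** *For all indices $j,l$ and all $t>0$,*

$$
\mathbb P\big(|\hat{\mathbf R}_{jl}-\Sigma^0_{jl}|>\pi t\big)\le2\exp\Big(-\frac32(n-1)t^2\Big).
$$

*Proof.* We sort the latent points by radius and apply Lemma 4.1 to each point and its predecessors. Appendix A.2 gives the argument.

### 4.2 Leading Eigenvector Estimation

The next theorem is the main result. Its outer inequality is Theorem 4.2 of Han and Liu (2014).

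**Theorem 4.3.** *Suppose that $\lambda_1>\lambda_2$ and $k\ge s$. With probability at least $1-d^{-5/2}$, every maximizer in (3.1) satisfies*

$$
|\sin\angle(\hat\theta^*_{1,k},\theta_1)|
\le\frac{2\pi k}{\lambda_1-\lambda_2}\sqrt{\frac{3\log d}{n-1}}
\le\frac{6\pi k}{\lambda_1-\lambda_2}\sqrt{\frac{\log d}{n}} .
$$

*Proof.* A union bound and the Cauchy–Schwarz inequality reduce the claim to Theorem 4.2. See Appendix A.3.

## 5 Discussion

The shortest earlier route that we know improves on the proof of Han and Liu (2014) by deriving the sine formula as in McNeil et al. (2005). It has three probabilistic steps: (i) show that the difference of two independent copies is again elliptical; (ii) compute a quadrant probability for that difference by rotational symmetry; (iii) apply a general concentration theorem, either for U-statistics (Hoeffding, 1963; see Liu et al., 2012) or for functions with bounded differences (McDiarmid, 1989).

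Step (ii) is the case of Lemma 4.1 in which $y$ is the center. That case goes back to Sheppard (1899) and is also the random hyperplane lemma of Goemans and Williamson (1995). Letting $y$ leave the center removes step (i). It also removes the general theorem in step (iii), whose proof must first create independence by averaging over permutations, or else construct a Doob martingale and bound its increments. Here the centered count is already a martingale, and only the elementary exponential estimate underlying both theorems remains. The formula $\Sigma^0_{jl}=\sin(\frac\pi2\mathbb E\hat\tau_{jl})$ is never assumed, and it follows by taking expectations in (A.1).

The shorter route also loses less. In the normalization of Theorem 4.2, Han and Liu use the exponent $nt^2/2$, which is also what bounded differences give. The U-statistic inequality at its best gives $2\lfloor n/2\rfloor t^2$. We obtain $3(n-1)t^2/2$.

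Several ingredients are not new. Counting discordant pairs one observation at a time is classical for independent coordinates, where the inversion vector of a uniform permutation has independent entries (see Valz and McLeod, 1990). The exponential estimate in Appendix A.2 is that of Hoeffding (1963) and Azuma (1967). Appendix A.3 condenses the deterministic argument of Vu and Lei (2012) and Han and Liu (2014). Our contribution is the ordering by radius and the resulting identity (A.1), valid for every correlation and every radial law in the model. We have not found it in earlier work.

Finer results are available for narrower questions. Dengler (2010) studied the asymptotic variance of Kendall's tau, including under elliptical laws, and Jurczak (2014) obtained sharp tails for weakly correlated Gaussian data. Mitra and Zhang (2014), Han and Liu (2017), and Barber and Kolar (2018) proved sparse spectral norm bounds with better dependence on $k$. Their longer arguments use, respectively, a Gaussian copula, a sign sub-Gaussian condition, and control of the condition number.

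## A Appendix

### A.1 Proof of Lemma 4.1

*Proof.* The lines through $y$ perpendicular to $a$ and to $b$ divide the plane into four sectors. The signs are opposite in two vertically opposite sectors, each of opening $\alpha$.

Suppose $y$ is interior. The lines then give chords $PP'$ and $QQ'$, labeled so that these two sectors intercept the arcs $PQ$ and $P'Q'$. The angle $PyQ$ is an exterior angle of the triangle $yP'Q$, and an inscribed angle is half its arc. Therefore

$$
\alpha=\angle PP'Q+\angle P'QQ'=\tfrac12\big(\operatorname{arc}PQ+\operatorname{arc}P'Q'\big),
$$

and the probability is $2\alpha/(2\pi)$.

If $y$ is on the circle, approach it from the interior. The indicator of the event converges for all but finitely many $w$, so bounded convergence gives the same value. ∎

### A.2 Proof of Theorem 4.2

*Proof.* Let $a^T$ and $b^T$ be rows $j$ and $l$ of $\mathbf A$. These are unit vectors, and if $\pi p\in[0,\pi]$ is the angle between them, then $\Sigma^0_{jl}=\cos(\pi p)$. Let $N$ be the number of discordant pairs. The marginals are continuous, so almost surely there are no ties and $\hat\tau_{jl}=1-2N/M$. Thus

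$$
|\hat{\mathbf R}_{jl}-\Sigma^0_{jl}|=|\cos(\pi N/M)-\cos(\pi p)|\le\pi\,|N/M-p| .
$$

Strictly increasing transformations preserve discordance. We may therefore compute $N$ from the pairs $(a^Tw_i,b^Tw_i)$, where $w_1,\dots,w_n$ are independent copies of $\xi U$. If $a=\pm b$, then $N=pM$ almost surely and we are done. Otherwise, replace each $w_i$ by its orthogonal projection onto the plane spanned by $a$ and $b$, which leaves these pairs unchanged. The projected points are independent and rotation invariant in that plane. They are almost surely nonzero, since $a^Tw_i$ has no atom.

Condition on the lengths of the $w_i$ for the rest of the proof, and relabel so that $\|w_1\|_2\le\dots\le\|w_n\|_2$, breaking ties by the original index. The points remain independent. Each is uniform on a circle, and all its predecessors lie inside or on that circle. Let $N_i$ count the indices $i'<i$ that are discordant with $i$, so that $N=\sum_iN_i$. By Lemma 4.1 with $y=w_{i'}$,

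$$
\mathbb E(N_i\mid w_1,\dots,w_{i-1})=p\,(i-1),\qquad 0\le N_i\le i-1. \tag{A.1}
$$

Any random variable $Y\in[0,c]$ satisfies $\log\mathbb Ee^{h(Y-\mathbb EY)}\le h^2c^2/8$ for all real $h$. Indeed, the left side and its derivative vanish at $h=0$. Its second derivative is the variance of a tilted law on $[0,c]$, which is at most $c^2/4$. Applying this conditionally to $N_n,N_{n-1},\dots,N_1$ in turn gives

$$
\mathbb Ee^{h(N-pM)}\le\exp\Big(\frac{h^2}8\sum_{i=1}^n(i-1)^2\Big)\le\exp\Big(\frac{h^2n^2(n-1)}{24}\Big).
$$

Markov's inequality with $h=\pm6t/n$ now yields

$$
\mathbb P(|N-pM|>Mt)\le2\exp\Big(-3(n-1)t^2+\frac32(n-1)t^2\Big)=2\exp\Big(-\frac32(n-1)t^2\Big).
$$

This bound does not involve the lengths, so it also holds unconditionally. ∎

### A.3 Proof of Theorem 4.3

*Proof.* Take $t=\sqrt{3\log d/(n-1)}$. The matrix $\hat{\mathbf R}-\Sigma^0$ is symmetric, and its diagonal vanishes almost surely. By Theorem 4.2, all its entries are at most $\pi t$ in absolute value, outside an event of probability at most $\binom d2\cdot2d^{-9/2}\le d^{-5/2}$. We work outside that event.

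Write $u=\theta_1$, $v=\hat\theta^*_{1,k}$ and $\varepsilon=|\sin\angle(u,v)|$. Then

$$
(\lambda_1-\lambda_2)\varepsilon^2
\le u^T\Sigma^0u-v^T\Sigma^0v
\le\sum_{j,l}(\hat{\mathbf R}_{jl}-\Sigma^0_{jl})(v_jv_l-u_ju_l)
\le\pi t\sqrt{2k^2}\sqrt{2\varepsilon^2}.
$$

The first inequality holds because expanding $v$ in an eigenbasis gives $v^T\Sigma^0v\le\lambda_1(1-\varepsilon^2)+\lambda_2\varepsilon^2$. The second holds because $u$ is feasible in (3.1), so $v^T\hat{\mathbf R}v\ge u^T\hat{\mathbf R}u$. The third is Cauchy–Schwarz: at most $2k^2$ of the numbers $v_jv_l-u_ju_l$ are nonzero, and their squares sum to $2-2(u^Tv)^2=2\varepsilon^2$.

Hence $\varepsilon\le2\pi kt/(\lambda_1-\lambda_2)$, which is the first bound of the theorem. The second follows from $3/(n-1)\le9/n$ for $n\ge2$. ∎

## References

Azuma K. Weighted sums of certain dependent random variables. Tôhoku Mathematical Journal. 1967; 19(3):357–367.

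Barber RF, Kolar M. ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. The Annals of Statistics. 2018; 46(6B):3422–3450.

Dengler B. On the Asymptotic Behaviour of the Estimator of Kendall's Tau. Dissertation, Technische Universität Wien; 2010.

Fang H, Fang K, Kotz S. The meta-elliptical distributions with given marginals. Journal of Multivariate Analysis. 2002; 82(1):1–16.

Goemans MX, Williamson DP. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. Journal of the ACM. 1995; 42(6):1115–1145.

Han F, Liu H. Scale-invariant sparse PCA on high dimensional meta-elliptical data. Journal of the American Statistical Association. 2014; 109(505):275–287.

Han F, Liu H. Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. Bernoulli. 2017; 23(1):23–57.

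Hoeffding W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association. 1963; 58(301):13–30.

Jurczak K. The critical threshold level on Kendall's tau statistic concerning minimax estimation of sparse correlation matrices. arXiv:1408.3525. 2014.

Kruskal W. Ordinal measures of association. Journal of the American Statistical Association. 1958; 53(284):814–861.

Lindskog F, McNeil A, Schmock U. Kendall's tau for elliptical distributions. In: Credit Risk: Measurement, Evaluation and Management. Physica-Verlag; 2003:149–156.

Liu H, Han F, Yuan M, Lafferty J, Wasserman L. High-dimensional semiparametric Gaussian copula graphical models. The Annals of Statistics. 2012; 40(4):2293–2326.

McDiarmid C. On the method of bounded differences. In: Surveys in Combinatorics. Cambridge University Press; 1989:148–188.

McNeil AJ, Frey R, Embrechts P. Quantitative Risk Management. Princeton University Press; 2005.

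Mitra R, Zhang CH. Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195. 2014.

Sheppard WF. On the application of the theory of error to cases of normal distribution and normal correlation. Philosophical Transactions of the Royal Society A. 1899; 192:101–167.

Valz PD, McLeod AI. A simplified derivation of the variance of Kendall's rank correlation coefficient. The American Statistician. 1990; 44(1):39–40.

Vu V, Lei J. Minimax rates of estimation for sparse PCA in high dimensions. International Conference on Artificial Intelligence and Statistics (AISTATS). 2012:1278–1286.
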